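\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Top}{\mathrm{Top}}

\title{Project Interactions and Strategyproofness in Participatory Budgeting:\\
a Characterization of Vote Counting for Equal Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Durand and Pascual proposed to infer interactions between projects from their
co-occurrences on knapsack ballots, and to use them when choosing which projects
to fund. This presupposes sincere ballots. We study which methods make sincerity
optimal, when projects have equal costs and the whole budget is spent. Each voter
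may have any strictly increasing utility function over her approved funded
projects, with arbitrary interactions. We prove that if an anonymous and neutral
method is strategyproof under every lexicographic tie-breaking order, then its
winners always include every bundle with the most votes. Co-occurrences can
therefore never be used to reject such a bundle. The electorate is fixed, and no
efficiency, monotonicity or consistency axiom is assumed. When utilities depend
only on the number of projects, this characterizes vote counting (multiwinner
approval voting) as the unique finest such method. When there are at least two
voters and one of them gives different values to two equally large proper parts
of a knapsack ballot, the only such method declares all bundles tied. We give
weaker results for other tie-breaking orders and, assuming monotonicity, for
unequal costs. Finally, for voters with overlap utilities, we show that an
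interaction term known in advance can be added to the vote count with any
nonnegative weight, keeping strategyproofness for all electorates, if and only if
it is a valuated matroid.
\end{abstract}

\noindent\textbf{Keywords:} Computational social choice, Participatory budgeting,
Strategyproofness, Approval-based committee elections

\section{Introduction}

In participatory budgeting, the members of a community vote on which projects to
fund with a limited budget. In \emph{knapsack voting}, each voter submits a set of
projects that fits in this budget. The simplest way to aggregate these ballots is
\emph{vote counting}, which funds the projects with the most votes. One of the main
arguments for this procedure is that it is strategyproof: if projects have equal
costs and voters want as many of their projects as possible to be funded, nobody
gains by misreporting \citep{goel}.

Vote counting ignores the fact that projects may complement or replace each other.
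\citet{durand} observed that knapsack ballots carry information about such
interactions. They regard projects that are chosen together unusually often as
complements, and projects that are rarely chosen together as substitutes. They
turn these statistics into a utility function $u_M$ and fund a bundle that is
optimal for it. The inference is justified as long as voters report the bundle
that they really want.

This raises a question about the approach as a whole. Is there a way, through
$u_M$ or any other statistic, to prefer one bundle to another because of
interactions detected in the ballots, without giving voters a reason to distort
these ballots? For equal costs, and for anonymous and neutral methods with
lexicographic tie-breaking, we show that a bundle with the most votes can never be
rejected in this way.

\subsection{Related work}

{\bf Project interactions.}
\citet{jain} model interactions by a known partition of the projects, and
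\citet{fairstein} study proportionality when voters declare substitutes.
\citet{goyal} design a ballot on which voters declare substitutes and complements.
They show that their welfare-maximizing mechanism is manipulable, and that without
interactions vote counting remains strategyproof under laminar funding
constraints. These results concern particular mechanisms.

\smallskip
{\bf Strategyproofness.}
With equal costs, the setting is that of approval-based committee elections, where
vote counting is called multiwinner approval voting. The closest result to ours is
due to \citet{lackner}. They characterize this rule by a stochastic-dominance form
of strategyproofness within the class of \emph{counting rules}, in which each
ballot gives each committee a score and these scores are added. This class rests
on an axiom of consistency between electorates. A method that estimates
interactions from the whole profile need not belong to it. For a single winner,
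approval voting has been characterized by strategyproofness together with
consistency between electorates \citep{brandl}, or in a model where the set of
available alternatives varies \citep{vorsatz}. We are not aware of an earlier
characterization of the multiwinner rule by symmetry and strategyproofness alone,
for a fixed electorate and a fixed set of projects.

Several impossibility theorems are known. \citet{peters} proves that weak forms of
strategyproofness, efficiency and proportionality are incompatible, and
\citet{kluiving} study the same conflict for rules that may return ties.
\citet{caragiannis} show that unanimity is incompatible with strong group
strategyproofness. These results exclude some properties, and do not identify the
strategyproof rules that remain. Peters's theorem assumes neither anonymity nor
neutrality, so ours does not imply it. \citet{barbera} characterize strategyproof
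choice of sets under constraints when voters may have arbitrary additive or
separable preferences. Our domain is much smaller, since a voter is indifferent to
all the projects that she does not approve.

\subsection{Our approach}

We begin with an example in which a voter profits from inventing a synergy.

\begin{example}
There are four projects of cost $1$, the budget is $2$, and there are seven voters.
Two vote $\{p_1,p_2\}$, three vote $\{p_3,p_4\}$, one votes $\{p_1\}$ and one votes
$\{p_2\}$. Let $\rho(S)$ be the fraction of ballots that contain $S$. The function
$u_M$ gives value $1$ to a single project, and value
$2+2\bigl(\rho(\{x,y\})-\rho(\{x\})\rho(\{y\})\bigr)$ to a positively correlated
pair $\{x,y\}$. The sum of the voters' utilities is $6+72/49$ for $\{p_3,p_4\}$,
$6+20/49$ for $\{p_1,p_2\}$, and $6$ for the other bundles. The voter who only
wants $p_1$ gets nothing. If she reports $\{p_1,p_2\}$, this bundle obtains
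$7+54/49$ and becomes the unique optimum. Her project is now funded, although its
number of votes has not changed.
\end{example}

To exclude every possible repair, we must reason about methods with no prescribed
form. We ask that they be anonymous and neutral. Neutrality expresses that
interactions are \emph{detected}: the method knows nothing about the projects
besides their costs and the ballots.

The proof transforms a profile on which the method rejects a bundle with the most
votes into a profile that can be compared with its mirror image. This final
comparison is the classical argument of \citet{may}. The difficulty is to reach
such a profile. Strategyproofness allows a voter who is indifferent between two
bundles to move the outcome from one to the other, so the outcome may jump when a
ballot is modified. We first control these jumps when the rejected bundle differs
from a winner by one project. We then reduce the general case to this one, by
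following how the bundles with the most votes change as the voters adopt a winning
bundle one at a time.

\subsection{Overview of our results}

Projects have equal costs, except in Section~\ref{sec:costs}. Methods return
bundles to which no project can be added.

\begin{itemize}
\item In Section~\ref{sec:axioms}, we state the axioms and derive three
consequences of strategyproofness that hold whatever the voters' interactions are.
\item In Section~\ref{sec:main}, we prove our main result, Theorem~\ref{thm:main}.
If an anonymous and neutral method is strategyproof under every lexicographic
tie-breaking order, then all bundles with the most votes are among its winners.
With at least two voters, only two cases are possible, depending on the utilities.
Either vote counting is the unique finest such method, or the only such method
declares all bundles tied.
\item In Section~\ref{sec:relax}, we prove weaker statements for an arbitrary fixed
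tie-breaking order (with overlap utilities) and for arbitrary costs (with an
additional monotonicity axiom).
\item In Section~\ref{sec:known}, we drop neutrality. With overlap utilities, the
known interaction terms that can be added to the vote count with any nonnegative
weight, keeping strategyproofness, are exactly the valuated matroids.
\end{itemize}

\section{Preliminaries}

We fix a set $A$ of $n$ projects of cost $1$, a budget $l$ with $1\le l<n$, and
$v\ge1$ voters. A \emph{ballot} is a set of at most $L$ projects, where $L\ge l$ is
fixed. Knapsack voting is the case $L=l$, and approval voting is the case $L=n$.
A \emph{profile} $P=(A_1,\dots,A_v)$ consists of one ballot per voter. We write
$P[i\gets X]$ for the profile obtained by replacing $A_i$ with $X$. We abbreviate
$S\cup\{a\}$ by $S+a$ and $S\setminus\{a\}$ by $S-a$.

A \emph{bundle} is a set of exactly $l$ projects. Every bundle is thus a possible
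ballot. The distance between two bundles is $d(X,Y)=|X\setminus Y|$, and they are
\emph{neighbours} if $d(X,Y)=1$. A bundle $X$ is \emph{between} the bundles $T$ and
$B$ if $T\cap B\subseteq X\subseteq T\cup B$. In this case $d(X,B)\le d(T,B)$.

\smallskip
{\bf Utility functions.}
Each voter $i$ has a fixed function $u_i:2^A\to\mathbb{R}$ that is strictly
increasing: $u_i(S)<u_i(S')$ whenever $S\subsetneq S'$. If her sincere ballot is
$A_i$, her satisfaction with a bundle $B$ is $u_i(A_i\cap B)$. Interactions may have
any sign, involve any number of projects, and differ from one voter to another.
The \emph{overlap utility} is $u_i(S)=|S|$.

We call $u_i$ \emph{uniform} if $u_i(S)=u_i(S')$ whenever
$|S|=|S'|\le\min(l,L-1)$. A uniform function ranks the bundles exactly as the
overlap utility does. Indeed, it is a strictly increasing function of $|S|$ up to
size $\min(l,L-1)$, and $A_i\cap B$ can exceed this size only if it is the whole
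of $A_i$.

\smallskip
{\bf Budgeting methods.}
A \emph{method} $\R$ maps each profile $P$ to a nonempty set $\R(P)$ of
\emph{winning} bundles. It is \emph{trivial} if all bundles always win. A
\emph{selection} of $\R$ is a function $r$ such that $r(P)\in\R(P)$ for every $P$.

A \emph{priority order} $\pi$ is a linear order on the projects. It orders the
bundles lexicographically: $X$ \emph{precedes} $Y$ if the first project that belongs
to exactly one of them belongs to $X$. We denote by $\R_\pi(P)$ the first bundle of
$\R(P)$.

\smallskip
{\bf Vote counting.}
The \emph{score} $s_P(a)$ is the number of ballots of $P$ that contain $a$. A
\emph{top bundle} is a bundle of maximum total score. Equivalently, $T$ is a top
bundle if $s_P(x)\ge s_P(y)$ for all $x\in T$ and $y\notin T$. \emph{Vote counting}
is the method that returns the set $\Top(P)$ of top bundles. The top bundles are
obtained by taking all projects whose score exceeds the $l$-th largest score, and
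completing them in any way with projects that have exactly this score. Hence any
two top bundles are linked by a chain of top bundles in which consecutive ones are
neighbours.

\section{Axioms for budgeting methods}\label{sec:axioms}

The first two axioms say that the names of voters and projects play no role. For a
permutation $\sigma$ of the projects, let
$\sigma P=(\sigma(A_1),\dots,\sigma(A_v))$.

\begin{definition}
A method $\R$ is \emph{anonymous} if $\R(P)$ does not depend on the order of the
ballots in $P$. It is \emph{neutral} if $\R(\sigma P)=\{\sigma(B):B\in\R(P)\}$ for
every $P$ and $\sigma$.
\end{definition}

The third axiom says that sincere voting is optimal, whichever priority order is
announced to break ties.

\begin{definition}\label{def:sp}
A selection $r$ is \emph{strategyproof} for $(u_1,\dots,u_v)$ if
\[
u_i\bigl(A_i\cap r(P)\bigr)\ \ge\ u_i\bigl(A_i\cap r(P[i\gets X])\bigr)
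\]
for every profile $P$, voter $i$ and ballot $X$. A method $\R$ is
\emph{strategyproof} if $\R_\pi$ is strategyproof for every priority order $\pi$.
\end{definition}

If $\R$ is neutral and $\sigma\pi$ is the order obtained from $\pi$ by renaming the
projects with $\sigma$, then
\begin{equation}\label{eq:conj}
\R_{\sigma\pi}(\sigma P)=\sigma\bigl(\R_\pi(P)\bigr).
\end{equation}
For a neutral method and overlap utilities, Definition~\ref{def:sp} therefore holds
as soon as it holds for one order. It is then the usual strategyproofness of a rule
with lexicographic tie-breaking.

\begin{lem}\label{lem:sp}
Let $\R$ be neutral and strategyproof for $(u_1,\dots,u_v)$. Then $\R$ is
strategyproof for $(u_1\circ\sigma,\dots,u_v\circ\sigma)$, for every permutation
$\sigma$ of the projects. Moreover, each selection $r=\R_\pi$ satisfies the
following, for every profile $P$ and voter $i$, where $B=r(P)$.
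\begin{itemize}
\item[\rm(S1)] There is no ballot $X$ such that
$A_i\cap r(P[i\gets X])\supsetneq A_i\cap B$.
\item[\rm(S2)] $r(P[i\gets B])=B$.
\item[\rm(S3)] If $T$ is a neighbour of $B$, then
$d\bigl(T,r(P[i\gets T])\bigr)\le1$.
\end{itemize}
\end{lem}

\begin{proof}
By \eqref{eq:conj}, a manipulation of $\R_\pi$ at $P$ for $u_i\circ\sigma$ gives a
manipulation of $\R_{\sigma\pi}$ at $\sigma P$ for $u_i$. This proves the first
claim.

Property (S1) holds because $u_i$ is strictly increasing. If (S2) failed, then at
the profile $P[i\gets B]$ voter $i$ would obtain a proper part of her ballot $B$,
whereas reporting $A_i$ would give her all of it.

For (S3), let $T\setminus B=\{b\}$. Choose $z\in T$ that maximizes $u_i(T-z)$, let
$\sigma$ exchange $b$ and $z$ (it is the identity if $b=z$), and let
$u'=u_i\circ\sigma$. Then $u'(T-b)\ge u'(T-x)$ for every $x\in T$. Suppose that
$Y=r(P[i\gets T])$ satisfies $d(T,Y)\ge2$, and take $x\in T\setminus Y$. Since
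$T\cap Y\subsetneq T-x$,
\[
u'(T\cap Y)<u'(T-x)\le u'(T-b)=u'(T\cap B).
\]
At the profile $P[i\gets T]$, voter $i$ with utility $u'$ thus gains by reporting
$A_i$. This contradicts the first claim.
\end{proof}

We will need to choose the priority order so that a given winner is selected. An
order is \emph{adapted} to a pair of bundles $(T,B)$ if it lists the projects in
four consecutive blocks: $T\cap B$, then $T\setminus B$, then $B\setminus T$, then
the remaining projects.

\begin{lem}\label{lem:order}
Let $\pi$ be adapted to $(T,B)$. Then $T$ precedes every other bundle, and every
bundle $X\ne B$ between $T$ and $B$ precedes $B$. If $B$ is a member of $\R(P)$ at
minimum distance from $T$, then $\R_\pi(P)=B$.
\end{lem}

\begin{proof}
The bundle $T$ consists of the first $l$ projects. A bundle $X\neq B$ between $T$
and $B$ contains the first block and meets the second, so it precedes $B$.

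Now let $Y=\R_\pi(P)$, which equals or precedes $B$. Since $B$ contains the first
block, so does $Y$. The bundle $Y$ avoids the second block, as otherwise it would be
closer to $T$ than $B$ is. So $Y$ and $B$ agree on the first two blocks. Since $B$
contains the third block, so does $Y$. Hence $Y=B$.
\end{proof}

\section{A characterization of vote counting}\label{sec:main}

We now state our main result. Recall that projects have equal costs and that
strategyproofness refers to every priority order.

\begin{theorem}\label{thm:main}
Let $u_1,\dots,u_v$ be strictly increasing, and let $\R$ be a method that is
anonymous, neutral and strategyproof for $(u_1,\dots,u_v)$.
\begin{itemize}
\item[\rm(i)] For every profile $P$, we have $\Top(P)\subseteq\R(P)$.
\item[\rm(ii)] If every $u_i$ is uniform, then vote counting satisfies the three
axioms. It is thus the unique finest method that satisfies them.
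\item[\rm(iii)] If $v\ge2$ and some $u_i$ is not uniform, then $\R$ is trivial.
\end{itemize}
\end{theorem}

Vote counting is anonymous and neutral, and it is known to be strategyproof for
overlap utilities \citep{goel}. The latter is also the case $g=0$ of
Theorem~\ref{thm:known}(i) below. Part (ii) therefore follows from part (i). We
prove part (i) in the next two subsections, and then part (iii).

\subsection{Bundles that differ by one project}

A selection $r$ of $\R$ \emph{favours} a bundle $T$ if $r(P)=T$ whenever
$T\in\R(P)$.

\begin{lem}\label{lem:neighbour}
Let $\R$ be anonymous and neutral. Let $r$ be a selection of $\R$ that satisfies
{\rm(S1)--(S3)} and favours $T$. If $T\in\Top(P)$ and $d(T,r(P))\le1$, then
$r(P)=T$.
\end{lem}

\begin{proof}
Suppose that there are profiles $P$ with $T\in\Top(P)$ and $d(T,r(P))=1$. Choose
one with as many ballots equal to $T$ as possible. Write $B=r(P)=T-b+a$, where
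$b\in T$ and $a\notin T$.

We claim that every voter $i$ who approves $b$ but not $a$ votes exactly $T$.
Suppose not, and let $P'=P[i\gets T]$. No score decreases inside $T$ and none
increases outside $T$, so $T\in\Top(P')$. Since $A_i\cap T\supsetneq A_i\cap B$,
(S1) gives $r(P')\ne T$. By (S3), $d(T,r(P'))=1$. This contradicts the choice of
$P$, whether or not $r(P')$ is still $B$.

Let $q$ be the number of voters who approve $b$ but not $a$, and $p$ the number who
approve $a$ but not $b$. Since $T$ is a top bundle, $q\ge p$. Replace the ballots of
the latter $p$ voters by $B$, one at a time, and call the result $Q$. Then replace
$q-p$ of the ballots $T$ by $B$, and call the result $Q'$. By (S2),
$r(Q)=r(Q')=B$.

The profile $Q$ has $p$ ballots $B$ and $q$ ballots $T$, while $Q'$ has $q$ ballots
$B$ and $p$ ballots $T$. Their other ballots are the same, and each of these
contains both $a$ and $b$ or neither. Exchanging $a$ and $b$ therefore maps $Q$ to
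$Q'$, up to the order of the voters, and maps $B$ to $T$. As $B\in\R(Q)$, anonymity
and neutrality give $T\in\R(Q')$. Since $r$ favours $T$, we get $r(Q')=T$, a
contradiction.
\end{proof}

\begin{lem}\label{lem:all}
Let $\R$ be as in Theorem~\ref{thm:main} and let $P$ be a profile. Every top bundle
at distance at most $1$ from a winning bundle is winning. In particular, either all
top bundles of $P$ are winning or none is.
\end{lem}

\begin{proof}
Let $T$ be such a top bundle, $B$ a winning bundle closest to $T$, and $\pi$ an
order adapted to $(T,B)$. By Lemma~\ref{lem:order}, $\R_\pi$ favours $T$ and
$\R_\pi(P)=B$. Lemmas~\ref{lem:sp} and~\ref{lem:neighbour} give $B=T$. The last
statement follows because top bundles are linked by chains of neighbours.
\end{proof}

\subsection{Bundles at any distance}

When a voter changes her ballot, the difference between two scores can change by
$2$. The top bundles before and after the change may then be far apart. The next
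lemma describes this change when the new ballot is a bundle.

\begin{lem}\label{lem:path}
Let $P$ be a profile, $B$ a bundle, $i$ a voter, and $P'=P[i\gets B]$. There exist
$T_0\in\Top(P)$, $T_1\in\Top(P')$ and an integer $k$ such that:
\begin{itemize}
\item[\rm(a)] $T_0$ is a top bundle of $P$ at minimum distance from $B$;
\item[\rm(b)] every project of $T_0\setminus T_1$ belongs to $A_i\setminus B$ and has
score $k+1$ in $P$;
\item[\rm(c)] every project of $T_1\setminus T_0$ belongs to $B\setminus A_i$ and has
score $k$ in $P$.
\end{itemize}
In particular, $T_1$ is between $T_0$ and $B$.
\end{lem}

\begin{proof}
We give two weights to each project, as follows, where $s$ is its score in $P$.
\[
\begin{array}{c|cccc}
 & B\setminus A_i & B\cap A_i & A\setminus(A_i\cup B) & A_i\setminus B\\ \hline
\text{score in }P' & s+1 & s & s & s-1\\
w_0 & s+1/4 & s+1/8 & s & s-1/4\\
w_1 & s+3/4 & s+1/8 & s & s-3/4
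\end{array}
\]
For $j\in\{0,1\}$, rank the projects by decreasing $w_j$, breaking ties by the same
fixed order, and let $T_j$ consist of the first $l$ projects.

The weight $w_0$ is within $1/4$ of the score in $P$, and $w_1$ is within $1/4$ of
the score in $P'$. Since scores are integers, $T_0\in\Top(P)$ and $T_1\in\Top(P')$.
Among projects of equal score in $P$, the weight $w_0$ puts those of $B$ first. This
gives (a).

For each integer $k$, let $G_k$ be the set of projects of $A_i\setminus B$ with score
$k+1$ in $P$, and $H_k$ the set of projects of $B\setminus A_i$ with score $k$ in
$P$. Under either weight, $G_k\cup H_k$ is exactly the set of projects whose weight
lies in $[k+1/4,k+3/4]$. All other weights are the same under $w_0$ and $w_1$. So the
second ranking is obtained from the first by exchanging, for each $k$, the two
consecutive blocks $G_k$ and $H_k$, which moves $H_k$ ahead of $G_k$ and keeps the
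order inside each block. The set of the first $l$ projects can change only if
positions $l$ and $l+1$ both fall in one set $G_k\cup H_k$. In that case it loses
only projects of $G_k$ and gains only projects of $H_k$. This gives (b) and (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Call $(P,T,B)$ a \emph{violation} if $T\in\Top(P)\setminus\R(P)$ and $B\in\R(P)$.
Suppose that there is one. Choose a violation that minimizes $\Delta=d(T,B)$ and,
subject to this, has as many ballots equal to $B$ as possible.

By Lemma~\ref{lem:all}, no top bundle of $P$ is winning. By the choice of $\Delta$,
every top bundle of $P$ is then at distance at least $\Delta$ from every member of
$\R(P)$. Moreover, $B$ is not a top bundle, so some voter $i$ has $A_i\ne B$. Let
$P'=P[i\gets B]$, and take $T_0$, $T_1$ and $k$ from Lemma~\ref{lem:path}. By (a),
$d(T_0,B)=\Delta$, so $B$ is a member of $\R(P)$ closest to $T_0$. Let $\pi$ be
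adapted to $(T_0,B)$. Lemma~\ref{lem:order} and (S2) give
\[
\R_\pi(P)=\R_\pi(P')=B.
\]

\smallskip
$\bullet$ \emph{Case where $T_1\ne B$.} The bundle $T_1$ is between $T_0$ and $B$, so
it precedes $B$. Hence $T_1\notin\R(P')$, and $(P',T_1,B)$ is a violation. Its
distance is at most $\Delta$ and it has one more ballot equal to $B$. This
contradicts our choice.

\smallskip
$\bullet$ \emph{Case where $T_1=B$.} By (b) and (c),
\begin{equation}\label{eq:jump}
T_0\setminus B\subseteq A_i
\qquad\text{and}\qquad
A_i\cap B\subseteq T_0\cap B .
\end{equation}
Choose $b\in T_0\setminus B$ and $a\in B\setminus T_0$. Let $X=B-a+b$ and
$P''=P[i\gets X]$. The scores of $(a,b)$ are $(k,k+1)$ in $P$, $(k+1,k)$ in $P'$,
and $(k,k+1)$ in $P''$. Every other project has the same score in $P'$ and $P''$.
The scores of $P''$ are thus those of $P'$ with $a$ and $b$ exchanged. Since
$B=T_1\in\Top(P')$, we get $X\in\Top(P'')$.

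Let $Y=\R_\pi(P'')$. By (S3), $d(X,Y)\le1$, and Lemma~\ref{lem:all} then gives
$X\in\R(P'')$. So $Y$ equals or precedes $X$. The bundle $X$ contains the first block
$T_0\cap B$ of $\pi$ and meets the second block $T_0\setminus B$, so the same is true
of $Y$. By \eqref{eq:jump}, $A_i\cap Y\supsetneq A_i\cap B$. This contradicts (S1)
at the profile $P$.
\end{proof}

\subsection{Utilities that are not uniform}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Suppose that $\R$ is not trivial. For a bundle $X$, let $X^v$ be the profile in which
everybody votes $X$. We first show that
\begin{equation}\label{eq:unan}
Y\notin\R(X^v)\quad\text{for all neighbours $X$ and $Y$.}
\end{equation}
Take a profile $P$ and a bundle $T\notin\R(P)$. Let $B\in\R(P)$ be closest to $T$,
and let $\pi$ be adapted to $(T,B)$. By Lemma~\ref{lem:order} and (S2),
$\R_\pi(B^v)=B$. A neighbour of $B$ that lies between $T$ and $B$ precedes $B$, so it
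is not in $\R(B^v)$. Any ordered pair of neighbours can be mapped to any other by a
permutation of the projects, so neutrality gives \eqref{eq:unan}.

Let $i$ be a voter whose utility is not uniform. Two sets of equal size are linked by
a sequence of exchanges of one project. Hence there are a set $S$ and distinct
projects $a,b\notin S$ such that
\[
u_i(S+a)\ne u_i(S+b),\qquad |S|\le l-1,\qquad |S|+2\le L .
\]
Since $n>l$, we can extend $S$ to a set $C$ of $l-1$ projects that avoids $a$ and $b$.
Let $\pi$ now be an order that lists $C$, then $a$, then $b$, then the other projects.
Its first two bundles are $C+a$ and $C+b$.

Consider a profile in which every voter votes $C+a$ or $C+b$, except possibly one who
votes $S+a+b$. Each project of $C$ has score at least $v-1$. The scores of $a$ and $b$
add up to at most $v+1$, so the smaller one is at most
$\lfloor(v+1)/2\rfloor\le v-1$. All other scores are $0$. Thus $C+a$ or $C+b$ is a top
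bundle, and by part (i), $\R_\pi$ returns one of these two bundles.

By \eqref{eq:unan}, $\R_\pi$ returns $C+a$ on $(C+a)^v$ and $C+b$ on $(C+b)^v$. If we
change the ballots one at a time, some change moves the outcome from $C+a$ to $C+b$.
By anonymity, we may assume that it is made by voter $i$. Keep the other ballots as
they are at this step, and let her sincere ballot be $S+a+b$. The outcome is again
$C+a$ or $C+b$, and she can obtain either one by voting for it. Strategyproofness for
$u_i$ requires the outcome to be the one that $u_i$ prefers. By Lemma~\ref{lem:sp},
$\R_\pi$ is also strategyproof for $u_i\circ\sigma$, where $\sigma$ exchanges $a$ and
$b$. This requires the other outcome, a contradiction.
\end{proof}

\subsection{Consequences}

By Theorem~\ref{thm:main}, a method that satisfies the three axioms can depart from
vote counting only by declaring more ties. In particular, whenever it has a single
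winner, this winner is the unique top bundle. Additional ties can be excluded by an
axiom in the spirit of May's positive responsiveness.

\begin{definition}
A method is \emph{responsive} if, whenever $B$ is winning and a voter removes a project
$b\notin B$ from her ballot, $B$ remains winning and no winning bundle contains $b$.
\end{definition}

\begin{corollary}
With equal costs and uniform utilities, vote counting is the only anonymous, neutral,
responsive and strategyproof method.
\end{corollary}

\begin{proof}
Vote counting is responsive, because the removal lowers the score of exactly the
bundles that contain $b$. Conversely, let $\R$ satisfy the four axioms, and suppose
that $B\in\R(P)\setminus\Top(P)$. While $B$ is not a top bundle, choose $a\in B$ and
$b\notin B$ such that $b$ has a higher score than $a$, and remove $b$ from one ballot.
This process ends, and $B$ remains winning throughout. After the last removal, $B$ is a
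top bundle and the score of $b$ is at least that of $a$. So $B-a+b$ is a top bundle,
and it is winning by Theorem~\ref{thm:main}(i). This contradicts responsiveness. Hence
$\R(P)\subseteq\Top(P)$, and Theorem~\ref{thm:main}(i) gives equality.
\end{proof}

To prove that an anonymous and neutral method is manipulable, it now suffices to find
one profile on which it rejects a top bundle. We apply this to the three methods of
\citet{durand}.

\begin{corollary}
Let $l\ge2$, $n\ge2l$ and $v$ be even. The methods that maximize the sum, the product
or the minimum of the values $u_M(A_i\cap B)$ are not strategyproof, whatever the
voters' strictly increasing utilities are.
\end{corollary}

\begin{proof}
These methods are anonymous and neutral. Let half of the voters vote $X$ and the others
vote $Y$, where $X$ and $Y$ are disjoint bundles. Take $x\in X$ and $y\in Y$. Both $X$
and $X-x+y$ are top bundles. The product and the minimum are $0$ on $X$ and positive on
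$X-x+y$, so these two methods reject $X$. On this profile, $u_M$ gives value $1$ to each
project, and gives the positive M\"obius coefficient $j(1/2-2^{-j})$ to each subset of
$X$ of size $j\ge2$. Hence $u_M(X)>u_M(X-x)+u_M(\{y\})$, and the sum rejects $X-x+y$.
\end{proof}

\citet{durand} also ask for methods that combine interactions with proportional
representation. Such a method cannot satisfy the three axioms. If a bare majority votes
$X$ and all other voters vote for a disjoint bundle, then $X$ must be winning, although
almost half of the voters get nothing from it.

Neither anonymity nor neutrality can be dropped from Theorem~\ref{thm:main}(i). With
knapsack ballots, the method that returns all bundles containing $A_1$ is neutral and
strategyproof. The method that always returns the same bundle is anonymous and
strategyproof. The theorem does not cover lotteries either: funding the ballot of a
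random voter is strategyproof and does depend on co-occurrences.

\section{Relaxing the assumptions}\label{sec:relax}

\subsection{Other tie-breaking orders}

One could hope to avoid Theorem~\ref{thm:main} with a tie-breaking order that is not
lexicographic. For overlap utilities, this does not help on any profile where the method
has a single winner.

\begin{prop}
Let $\R$ be anonymous and neutral, and fix any linear order on the bundles. Suppose that
the selection $r$ which returns the first winning bundle is strategyproof for overlap
utilities. If $\R(P)=\{B\}$, then $\Top(P)=\{B\}$.
\end{prop}

\begin{proof}
For each bundle $T$, choose a permutation $\sigma$ that maps $T$ to the first bundle of
the order, and let $r_T(P)=\sigma^{-1}(r(\sigma P))$. By neutrality, $r_T$ is a selection
of $\R$ that favours $T$. It is strategyproof for overlap utilities, which directly
implies (S1)--(S3).

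Suppose that $\R(P)=\{B\}\ne\Top(P)$, and choose such a profile with as many ballots
equal to $B$ as possible. If $B$ were a top bundle, some neighbour $T$ of $B$ would be
one too, and $r_T(P)=B$ would contradict Lemma~\ref{lem:neighbour}. So there are $a\in B$
and $b\notin B$ with $s_P(b)>s_P(a)$. Let $i$ approve $b$ but not $a$, and let
$P'=P[i\gets B]$. By (S2), $r_T(P')=B$ for every $T$, so $\R(P')=\{B\}$. By the choice of
$P$, we have $\Top(P')=\{B\}$. Hence $s_P(a)+1>s_P(b)-1$, that is, $s_P(b)=s_P(a)+1$.

Let $X=B-a+b$ and $P''=P[i\gets X]$. The scores of $P''$ are those of $P'$ with $a$ and
$b$ exchanged, so $X\in\Top(P'')$. Since $r_X(P)=B$, (S3) and Lemma~\ref{lem:neighbour}
give $r_X(P'')=X$. This contradicts (S1).
\end{proof}

\subsection{Unequal costs}\label{sec:costs}

A method defined for arbitrary costs is subject to Theorem~\ref{thm:main} on the instances
where costs are equal. For the other instances we have a partial result, which needs an
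additional axiom.

In this subsection, projects have arbitrary positive costs. A ballot is a set of total cost
at most $l$, and a bundle is an inclusion-maximal set of total cost at most $l$. Following
the terminology of \citet{durand}, a method is \emph{cost-aware neutral} if it satisfies
neutrality for every exchange of two projects of equal cost.

\begin{definition}
A method $\R$ is \emph{monotone} if $B\in\R(P)$ implies $B\in\R(P[i\gets X])$ for every
voter $i$ and every ballot $X$ with $A_i\cap B\subseteq X\subseteq A_i\cup B$.
\end{definition}

The next result uses strategyproofness only through (S1). It therefore applies even if the
voters' strictly increasing utilities vary with the sincere profile.

\begin{prop}
Let $\R$ be anonymous, cost-aware neutral and monotone, and let every $\R_\pi$ satisfy
{\rm(S1)}. Let $B\in\R(P)$, and let $a\in B$ and $b\notin B$ have the same cost. If
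$s_P(b)\ge s_P(a)$, then $B-a+b\in\R(P)$.
\end{prop}

\begin{proof}
The set $T=B-a+b$ is a bundle, since $a$ and $b$ have the same cost. Let $\pi$ list $B-a$,
then $b$, then $a$, then the other projects. As bundles are inclusion-maximal, the first two
bundles are $T$ and $B$, and (S2) follows from (S1) as in Lemma~\ref{lem:sp}. Suppose that
$T\notin\R(P)$, so that $\R_\pi(P)=B$.

Replace by $T$, one at a time, the $q$ ballots that contain $b$ but not $a$. At each step
$B$ remains winning by monotonicity, and the outcome of $\R_\pi$ cannot become $T$ by (S1).
So it remains $B$. Next, replace by $B$ the $p\le q$ ballots that contain $a$ but not $b$,
which gives a profile $Q$. Then replace $q-p$ of the ballots $T$ by $B$, which gives $Q'$.
By (S2), $\R_\pi(Q)=\R_\pi(Q')=B$. Exchanging $a$ and $b$ maps $Q$ to $Q'$ up to the order of
the voters, so $T\in\R(Q')$. Since $T$ precedes $B$, this is a contradiction.
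\end{proof}

\section{Taking known interactions into account}\label{sec:known}

We return to equal costs. Suppose that the organizer knows the interactions before the vote,
and summarizes them by a real function $g$ on the bundles. Let $\R^g$ be the method that
returns the bundles maximizing
\[
\sum_{a\in B}s_P(a)+g(B).
\]
This method is anonymous but in general not neutral. Its strategyproofness depends on the
following property, introduced by \citet{dress}. It is the analogue, for sets of a fixed
size, of the gross substitutes condition \citep{murota}.

\begin{definition}
The function $g$ is a \emph{valuated matroid} if, for all bundles $X,Y$ and every
$x\in X\setminus Y$, there is $y\in Y\setminus X$ such that
$g(X)+g(Y)\le g(X-x+y)+g(Y+x-y)$.
\end{definition}

We use the local exchange theorem \citep[Chapter~6]{murota}: a real function on all
$l$-subsets of $A$ is a valuated matroid as soon as this condition holds for the pairs with
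$d(X,Y)=2$. The first part of the next theorem rests on a standard exchange argument, which
we include.

\begin{theorem}\label{thm:known}
Let $g$ be a real function on the bundles.
\begin{itemize}
\item[\rm(i)] If $g$ is a valuated matroid, then $\R^{\lambda g}$ is strategyproof for overlap
utilities, for every $\lambda\ge0$ and every number of voters.
\item[\rm(ii)] Otherwise, for every order $\pi$ and every sufficiently large $\lambda$, there
is a number of voters for which $\R^{\lambda g}_\pi$ violates {\rm(S1)}.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix $\pi$, a voter $i$, and the other ballots. Let $G(B)$ be $\lambda g(B)$, plus the votes
that the other voters give to $B$, plus $\varepsilon2^{-j}$ for each project of $B$, where $j$
is its rank in $\pi$. Additive terms preserve the exchange inequality, so $G$ is a valuated
matroid. For $Z\subseteq A$, let $G_Z(B)=G(B)+|Z\cap B|$. If $\varepsilon>0$ is small enough,
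each $G_Z$ has a unique maximizer $B_Z$, and for each ballot $Z$ this maximizer is the outcome
when voter $i$ reports $Z$.

Let $x\notin Z$, and suppose that $X=B_{Z+x}$ differs from $Y=B_Z$. Adding the inequalities
$G_Z(Y)>G_Z(X)$ and $G_{Z+x}(X)>G_{Z+x}(Y)$ shows that $x\in X\setminus Y$. The exchange
inequality for $G_Z$, with $1$ added to each side, gives $y\in Y\setminus X$ such that
\[
G_{Z+x}(X)+G_Z(Y)\le G_Z(X-x+y)+G_{Z+x}(Y+x-y).
\]
By uniqueness of the maximizers, $X=Y+x-y$. So adding $x$ to $Z$ either changes nothing, or
brings $x$ into $B_Z$ in place of one other project.

Consequently, $|A_i\cap B_Z|$ does not decrease when we add to $Z$ a project of $A_i$, or when
we remove from $Z$ a project outside $A_i$. Such steps lead from any report to $A_i$, so
reporting $A_i$ is optimal.

\smallskip
(ii) By the local exchange theorem, there are a set $D$ of $l-2$ projects and four further
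projects $x,x',y,y'$ such that $X=D+x+x'$ and $Y=D+y+y'$ satisfy
\[
g(X)+g(Y)>\max\bigl\{g(D+x+y)+g(D+x'+y'),\ g(D+x+y')+g(D+x'+y)\bigr\}.
\]
This inequality involves three pairs of bundles. Choose weights $w$ on $x,x',y,y'$ so that the
two bundles of each pair have the same value of $g(B)+\sum_{a\in B}w(a)$. This is possible
because the three linear equations are independent: their coefficient vectors are
$(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$. Give sufficiently high weights to the projects
of $D$ and sufficiently low weights to the remaining projects. Then add a constant to all
weights so that $w\ge1$. Now $X$ and $Y$ have the same value, and every other bundle is below
them by at least some $\eta>0$.

Let $t(a)=\lfloor\lambda w(a)\rfloor$ and $G(B)=\lambda g(B)+\sum_{a\in B}t(a)$, so that
$|G(Y)-G(X)|<2$. By changing $t(x)$ by an integer of absolute value at most $4$, we bring
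$G(Y)-G(X)$ into $[1,2)$ if $Y$ precedes $X$, and into $(1,2]$ otherwise. For large $\lambda$,
all the $t(a)$ are nonnegative, and under $G$ every other bundle is more than $2$ below both
$X$ and $Y$.

For each project $a$, take $t(a)$ voters with ballot $\{a\}$. Add one voter whose sincere ballot
is $\{x\}$. If she votes sincerely, the outcome is $Y$, which does not contain $x$. If she
reports $\{x,x'\}$, the outcome is $X$, which does. This violates (S1).
\end{proof}

\begin{example}
Let $2\le l\le n-2$, and let $g(B)$ be the sum of pairwise interactions $m(a,b)$ over the pairs
of $B$. By the local exchange theorem, $g$ is a valuated matroid if and only if
\[
m(x,x')+m(y,y')\le\max\{m(x,y)+m(x',y'),\ m(x,y')+m(x',y)\}
\]
for any four distinct projects. This holds if the projects are partitioned into groups of
substitutes, with a common negative interaction inside each group and none between groups. It
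fails if one pair interacts positively and all other interactions are zero.
\end{example}

\section{Conclusion and future works}

For projects of equal cost and lexicographic tie-breaking, an anonymous, neutral and
strategyproof method cannot use co-occurrences to reject a bundle with the most votes. If the
voters only care about how many of their projects are funded, vote counting is the finest such
method. If their utilities are not all uniform, and there are at least two voters, only the
trivial method remains. An organizer who wants to act on detected interactions must therefore
accept manipulation or leave this framework, for instance by using lotteries. Another option,
for voters with overlap utilities, is to fix the interactions before the vote.
Theorem~\ref{thm:known} determines which interaction terms can then be added to the vote count
with any weight.

Several questions remain open. We do not know whether monotonicity can be removed from our
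result on unequal costs, or whether Theorem~\ref{thm:main}(i) holds under (S1) alone. It would
also be useful to characterize the lotteries that are strategyproof in expectation, and to
measure how much of the value of the interactions they can recover.

\end{document}
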